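\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Otilde}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}

\title{Approximating the Quadratic Transportation Metric\\ under Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

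\begin{abstract}
We study the $2$-Wasserstein distance between two point clouds that change one point at a time. Suppose each cloud has at most $n$ points of unit mass in $\{1,\dots,\Delta\}^d$, with $d,\Delta\le n^{O(1)}$. For every fixed $\delta\in(0,1)$ we give a data structure that handles an insertion or deletion in expected amortized time $\Otilde(n^{\delta}+d)$. Whenever the clouds have equal size, it reports their distance within a \emph{multiplicative} factor $(\log n)^{O(1/\delta)}$, with high probability against an oblivious adversary. To our knowledge, no polynomially sublinear update time was known for any subpolynomial factor. The result extends to $W_p$ for every fixed $p\ge1$, and to every metric space of polynomial size and aspect ratio that is known in advance. It rests on a fully dynamic algorithm that estimates the value of an undirected minimum-cost flow, with polylogarithmic slack in both cost and capacity. We also show that, under the online matrix-vector conjecture, any constant factor below $\sqrt3$ requires update time $n^{1/3-o(1)}$, already in dimension three.
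\end{abstract}

\section{Introduction}\label{sec:intro}

For two multisets $\mu=\{x_1,\dots,x_r\}$ and $\nu=\{y_1,\dots,y_r\}$ in a metric space, the $p$-Wasserstein distance is
\[
W_p(\mu,\nu):=\min_{\sigma}\Big(\frac1r\sum_{i=1}^r \dist(x_i,y_{\sigma(i)})^p\Big)^{1/p},
\]
where $\sigma$ ranges over permutations. Algorithms for $W_2$ have long lagged behind those for $W_1$, because a squared distance violates the triangle inequality. Altschuler, Bach, Rudi and Weed~\cite{ABRW} obtained an additive approximation to $W_2$ in near-linear time in fixed dimension. They asked about multiplicative guarantees and about other metrics. For a single static instance, both can now be obtained by running an almost-linear time flow algorithm~\cite{CKLPPS} on a sparse geometric graph~\cite{AFPVX,APSZ}.

Point clouds often change, however, and then linear time per change is too much. Here the old gap between the two distances reappears. In the plane, $W_1$ can be maintained within a factor $O(1/\delta)$ in time $O(n^\delta)$ per update~\cite{GKPSSZ}. Through the inequalities $W_1\le W_2\le\sqrt n\,W_1$, this determines $W_2$ only up to a factor of order $\sqrt n$.

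An example on the line shows the difficulty. If $\mu=\nu=\{1,\dots,n\}$, a multiplicative approximation must match every point to itself. Now replace the point $n$ of $\nu$ by $0$. Shifting every point by one has total squared cost $n$, whereas a matching that moves only $j$ points costs at least $n^2/j$. Any matching within a factor $D$ of optimal for $W_2$ must therefore change in $n/D^2$ places. Points that were already perfectly matched act as relays, and a single update can affect all of them.

\begin{question}
Can a good multiplicative approximation of $W_2$ be maintained in time $n^{\delta}$ per update, for arbitrarily small $\delta>0$?
\end{question}

We show that a polylogarithmic factor is achievable. We also give evidence that a factor close to one is not.

\subsection{Problem statement}

\begin{problem}\label{prob:main}
Two multisets $\mu,\nu$ are initially empty and always contain at most $n$ points each. An update inserts one point into, or deletes one point from, either multiset. Whenever $|\mu|=|\nu|>0$, report a number $\hat W$ with
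\[
W_p(\mu,\nu)\le \hat W\le D\cdot W_p(\mu,\nu).
\]
\end{problem}

We call $D$ the approximation factor. We ask only for the value, since the example above rules out maintaining an explicit matching. The adversary is \emph{oblivious}: the update sequence is fixed in advance, and is revealed to the algorithm one update at a time.

\subsection{Our results}

\begin{theorem}[Informal]\label{thm:informal}
Fix $p\ge1$ and $\delta\in(0,1)$. For points in $\{1,\dots,\Delta\}^d$ with $d,\Delta\le n^{O(1)}$, Problem~\ref{prob:main} can be solved with factor $(\log n)^{O(1/\delta)}$ in expected amortized update time $(n^\delta+d)(\log n)^{O(1/\delta)}$. Each answer is correct with high probability against an oblivious adversary.
\end{theorem}

Theorem~\ref{thm:main} gives the full trade-off. For example, it allows the factor $(\log n)^{O(\log\log n)}$ with update time $d\cdot n^{o(1)}$. It also covers an arbitrary finite metric space known in advance.

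The underlying result concerns graphs (Theorem~\ref{thm:flow}). Consider an undirected network with lengths, capacities and any number of sources and sinks, in which edges and demands may both appear and disappear. We estimate the minimum cost of a flow, up to polylogarithmic factors in cost and in capacity. The time per unit of capacity or demand changed is an arbitrarily small power of the size of the network.

Some loss in accuracy appears to be necessary at this speed.

\begin{theorem}\label{thm:lower}
Assume the online matrix-vector conjecture~\cite{HKNS}, and fix $D<\sqrt3$ and $\varepsilon>0$. No algorithm solves Problem~\ref{prob:main} for $p=2$ in $\{1,\dots,n\}^3$ with factor $D$, success probability $2/3$ per answer, and expected amortized update time $O(n^{1/3-\varepsilon})$.
\end{theorem}

\subsection{Our techniques}

We first express $W_p^p$ as a flow problem in which each point can relay a bounded amount of mass. The capacities are essential, but they need not be respected exactly. A flow that exceeds them by a factor $\kappa$ still certifies $W_p$ up to a factor $\Otilde(\kappa)$ (Lemma~\ref{lem:transport}).

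We then repeatedly shrink the network. To prepare for $k$ updates, we route all but $2k$ units of demand as cheaply as possible. The cost of this partial flow is a lower bound on the optimum throughout the next $k$ updates. What remains is a sparse demand in a large network. The main task is to replace that network by one with $\Otilde(k)$ edges, without knowing where the updates will occur.

For lengths alone, or for capacities alone, this can be done by contracting the trees of a random forest. With both, the right tree for a vertex depends on the path being routed: a short path cannot afford a detour along a long edge of high capacity, while a long path may need one. We therefore use a two-parameter family of partitions, indexed by length and by a congestion toll. Each vertex is projected to a separate portal for each length scale. A path is then simulated among the portals by induction on the scale (Lemma~\ref{lem:simulate}).

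Every edge of the compressed network records the original edges that pay for its capacity, which we call its \emph{sponsors}. When a deletion destroys a compressed edge, we restore its sponsors. The expected capacity restored is only polylogarithmically larger than the capacity deleted, however much the network was shrunk. This is what makes the recursion efficient.

\subsection{Related work}

Static multiplicative algorithms for $W_2$ include~\cite{AS,LR,APSZ}. The closest dynamic result is that of Goranci et al.~\cite{GKPSSZ} for $W_1$, which also maintains a matching. Andoni, Naor and Neiman~\cite{ANN} showed that dense chains of points let $W_2^2$ on $\RR^3$ simulate arbitrary graph distances. This explains why general graphs enter our algorithm, and we use the same device to prove Theorem~\ref{thm:lower}.

Minimum-cost flow can be approximately maintained when edges are only inserted~\cite{CKLMP} or only deleted~\cite{BCKLMPS}. Fully dynamic approximations are known for cuts and for distances~\cite{CGHPS,GRST,HLS}. Among these, Haeupler, Long and Saranurak~\cite{HLS} maintain length-constrained expanders, which control length and congestion together. Their routing loses a small polynomial factor in congestion, and in our setting congestion becomes approximation error.

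Our construction borrows several ideas. Multiplicative weights over tree embeddings is due to R\"acke~\cite{Racke}. M\k{a}dry~\cite{Madry} accelerated it by setting aside the few overloaded edges. Metrics that mix two edge weights appear in~\cite{HHZ,GHZ}, and static emulators for lengths and capacities in~\cite{HHLRS}. Recursion on periodically rebuilt vertex sparsifiers follows~\cite{CGHPS}. The new ingredient is Proposition~\ref{prop:links}, a vertex reduction that preserves lengths and capacities up to polylogarithmic factors and tolerates deletions.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and arithmetic operations take unit time. From now on $L$ is a sufficiently large parameter such that all network sizes, lengths, capacities and demands are at most $2^L$. The notation $\Otilde(\cdot)$ hides factors $L^{O(1)}$, with absolute exponents.

\subsection{Networks and flows}

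A \emph{network} $G=(V,E)$ is an undirected multigraph with positive integer lengths $\ell_e$ and capacities $u_e$. Orient its edges arbitrarily. For a flow $f\in\RR^E$, let $\partial f\in\RR^V$ be its vector of net outflows. The \emph{cost} of $f$ is $\sum_e\ell_e|f_e|$, and its \emph{congestion} is $\max_e|f_e|/u_e$. For an integer demand vector $b$, let
\[
\OPT_\kappa(G,b):=\min\{\text{cost of }f:\ \partial f=b,\ f\text{ has congestion at most }\kappa\},
\]
which is $\infty$ if no such flow exists. The \emph{size} of $(G,b)$ is $|E|+|\mathrm{supp}\,b|$. An \emph{update} inserts an edge, deletes an edge, or changes one entry of $b$. Its \emph{weight} is the capacity of the edge, or the absolute change in the entry.

\begin{fact}[\cite{CKLPPS,BCKLPPSS}]\label{fact:mcf}
In a directed graph with $m$ arcs and integer data bounded by $2^{O(L)}$, an integral minimum-cost flow can be computed deterministically in time $\Otilde(m^{1+o(1)})$.
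\end{fact}

\subsection{Graph decompositions}

\begin{fact}[\cite{Bartal,MPX}]\label{fact:ldd}
Given a graph with $m$ edges and positive edge weights $w_e$, one can sample in time $\Otilde(m)$ a partition of its vertices with the following properties. Each cluster is spanned by a tree of radius less than $1/2$ around a center. Each edge $e$ joins two different clusters with probability $O(Lw_e)$.
\end{fact}

The next lemma reduces the number of edges of a network with few vertices. It is a routine consequence of expander pruning~\cite{SW}, and is proved in Appendix~\ref{app:stars}.

\begin{lemma}\label{lem:stars}
Let $C$ be a network with $m$ edges and $r$ vertices that undergoes edge deletions. In time $\Otilde(m)$ one can initialize a network $C^*$ with $\Otilde(r)$ edges, on the vertices of $C$ and some new vertices. Deletions of total weight $w$ cause updates to $C^*$ of total weight $\Otilde(w)$, found in time $\Otilde(w)$. With probability at least $1-2^{-L}$, the following hold at all times, for every real demand on the vertices of $C$.
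\begin{enumerate}
\item[(a)] If it can be routed in $C$ with congestion $\kappa$ and cost $c$, then it can be routed in $C^*$ with congestion at most $\kappa$ and cost $\Otilde(c)$.
\item[(b)] If it can be routed in $C^*$ with congestion $\kappa$ and cost $c$, then it can be routed in $C$ with congestion $\Otilde(\kappa)$ and cost at most $c$.
\end{enumerate}
\end{lemma}

\subsection{From transportation to flows}\label{sec:transport}

An \emph{$(s,\tau)$-cover} is a family of sets $B$, each labeled by a number $\sigma_B\ge\max(1,\mathrm{diam}\,B)$, with two properties. Every point lies in at most $\tau$ sets. Any two distinct input points $x,y$ lie in a common set with $\sigma_B\le s\cdot\dist(x,y)$.

Suppose that nonzero distances between input points lie in $[1,\Delta]$, where $\Delta\ge2$. In $\RR^d$ we can take $s=2(d+1)\sqrt d$ and $\tau=O(d\log\Delta)$ by using shifted grids~\cite{Chan}. For each $j=0,\dots,\lceil\log\Delta\rceil$, take the half-open cubes of the $d+1$ grids of side $(d+1)2^j$ shifted by multiples of $2^j(1,\dots,1)$. If $\|x-y\|\le2^j$, each coordinate separates $x$ from $y$ in at most one of these grids, so some grid keeps them together. In a metric space with $M$ points, a cover with $s=O(\log M)$ and $\tau=O(\log M\log\Delta)$ can be computed in polynomial time~\cite{AP}.

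Regard $\mu$ and $\nu$ as counting measures. We build a network $G$ with a vertex for each occupied location and for each set of the cover containing one. Every point of $\mu$ or $\nu$ contributes an edge from its location to each set $B$ containing it, of capacity $1$ and length $\lceil\sigma_B^p\rceil$. The demand is $b=\mu-\nu$. Thus one point update causes network updates of total weight at most $\tau+1$.

For measures of equal mass, write $\OT$ for the least integral of $\dist^p$ over their couplings. Then $\OT(\mu,\nu)=|\mu|\,W_p^p(\mu,\nu)$, and $\OT^{1/p}$ satisfies the triangle inequality.

\begin{lemma}\label{lem:transport}
If $|\mu|=|\nu|$, then for every $\kappa\ge1$,
\[
\OPT_1(G,b)\le4s^p\,\OT(\mu,\nu)
\qquad\text{and}\qquad
\OT(\mu,\nu)^{1/p}\le2p(\kappa\tau+1)\,\OPT_\kappa(G,b)^{1/p}.
\]
\end{lemma}

\begin{proof}
For the first bound, take an optimal matching. Send each matched pair at nonzero distance through a common set of the cover, using the two edges contributed by that pair.

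For the second, take a flow of congestion $\kappa$ and cost $c$, and put $a=\kappa\tau$. Pair the inflow with the outflow at every set of the cover. This gives a transport plan of cost at most $c$, whose marginals differ by $\mu-\nu$ and are at most $a(\mu+\nu)$. Adding mass on the diagonal shows that $\OT(\xi,\xi')\le c$, where
\[
\xi=(a+1)\mu+a\nu,\qquad \xi'=a\mu+(a+1)\nu.
\]
Let $\mu_t=(1-t)\mu+t\nu$. For $t\in[1/2,1)$ and $\eta=(1-t)/(a+1)$, we have $\eta\xi\le\mu_t$ and $\mu_{t+\eta}=\mu_t-\eta\xi+\eta\xi'$. Hence $\OT(\mu_t,\mu_{t+\eta})\le\eta c$. Iterating this step from $t=1/2$ drives $t$ to $1$, and the $j$th step has $\eta\le q^j$, where $q=a/(a+1)$. Therefore
\[
\OT(\mu_{1/2},\nu)^{1/p}\le\frac{c^{1/p}}{1-q^{1/p}}\le p(a+1)c^{1/p}.
\]
The same bound holds between $\mu$ and $\mu_{1/2}$ by symmetry.
\end{proof}

\section{Compressing lengths and capacities together}\label{sec:links}

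\begin{defin}
A \emph{link} $a$ over $G$ consists of a walk $\gamma_a$ in $G$, a positive integer length $\ell_a\ge\ell(\gamma_a)$, and a nonempty set $S_a\subseteq E$ of \emph{sponsors}. We regard it as an edge between the ends of $\gamma_a$, of capacity $u_a:=\sum_{e\in S_a}u_e$. For a family of links, $\load(e)$ is the sum of $u_a$ over all traversals of $e$ by the walks $\gamma_a$.
\end{defin}

\begin{proposition}\label{prop:links}
Let $G$ have at most $m$ edges, and let $K\ge2$ be an integer. In expected time $\Otilde(mK^4)$ one can sample a set $X$ of edges, a set $T^*$ of vertices, numbers $\tilde\ell_e\ge0$, and a family of links. Each link is either a \emph{core} link, with both ends in $T^*$, or an \emph{access} link. Each vertex $x$ is assigned a set $\cA(x)$ of $\Otilde(1)$ access links. They satisfy the following.
\begin{enumerate}
\item[(i)] $|X|+|T^*|=\Otilde(m/K)$. Every edge sponsors $\Otilde(1)$ links, and every walk $\gamma_a$ has $O(K)$ edges.
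\item[(ii)] For every edge $e$, $\EE\,\load(e)=\Otilde(u_e)$ and $\EE\,\tilde\ell_e=\Otilde(\ell_e)$.
\item[(iii)] For every path $P$ from $x$ to $y$ in $G\setminus X$, there is a simple path of links from $x$ to $y$ of length at most $\sum_{e\in P}\tilde\ell_e$. It uses only core links and links of $\cA(x)\cup\cA(y)$, and each of its links has a sponsor on $P$.
\end{enumerate}
\end{proposition}

The rest of this section proves the proposition. We may assume that $G$ has exactly $m\ge1$ edges and no isolated vertices. We first construct links for given \emph{tolls} $\beta_e\in[1,2m\max_{e'}u_{e'}]$, and choose the tolls afterwards.

\subsection{The construction for given tolls}\label{sec:construction}

\paragraph*{Partitions.}
Let $J=\lceil\log\max_e\max(\ell_e,\beta_e)\rceil+j_0$, where $j_0=\Theta(\log(mL))$ is sufficiently large. Thus $J=O(L)$. For a \emph{scale} $i$ and a \emph{level} $t$ in $\{0,\dots,J\}$, let $\rho_{i,t}$ be the shortest-path metric for the edge weights
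\[
\ell_e/2^i+\beta_e/2^t.
\]
Sample a partition $\cQ_{i,t}$ for these weights by Fact~\ref{fact:ldd}. Let $\cR_{i,t}$ be the common refinement of all $\cQ_{i',t'}$ with $i'\ge i$ and $t'\ge t$. These partitions become coarser as either index grows. They consist of singletons if $i=0$ or $t=0$.

For an edge $e$, let $(i_e,t_e)=(\lceil\log\ell_e\rceil+j,\lceil\log\beta_e\rceil+j)$ for the least $j\in\{0,\dots,j_0\}$ at which $\cR_{i_e,t_e}$ keeps the ends of $e$ together. By a union bound over $(i',t')$, a given $j$ fails with probability $O(L^22^{-j})$. So with probability at least $1/2$ every edge has such a $j$, and we resample until this happens. Conditioning at most doubles these probabilities, and summing over $j$ gives
\begin{equation}\label{eq:stretch}
\EE\,2^{i_e}=O(L^3\ell_e),\qquad \EE\,2^{t_e}=O(L^3\beta_e).
\end{equation}

A \emph{node} is a part $A$ of some $\cR_{i,t}$, labeled with its scale and level. The nodes of scale $i$ form a forest: the parent of a node is the node of the next level that contains it. Fix a representative $r(A)\in A$ for each node. For a node $A$ of scale $i$ and level $t$, define
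\[
S(A):=\{e:\ i_e\le i\text{ and exactly one end of $e$ lies in $A$}\}.
\]
Since the partitions are nested,
\begin{equation}\label{eq:sponsor}
t_e\ge t+1\qquad\text{for all }e\in S(A).
\end{equation}

\paragraph*{Cells and portals.}
Call a cluster of $\cQ_{i,t}$ \emph{small} if the sum of the degrees of its vertices is at most $K$. Here degrees count edges and ignore capacities. Let $T$ be the set of centers of all clusters that are not small, over all $(i,t)$. Then $|T|=O(L^2m/K)$.

A node of scale $i$ and level $t$ is \emph{hot} if one of its vertices has $\rho_{i,t}$-distance less than $1$ from $T$. Otherwise it is \emph{cold}. If the node containing a vertex $v$ is hot, this remains true when $i$ or $t$ increases. A cold node lies in a small cluster of $\cQ_{i,t}$. Any two of its vertices are therefore joined by a \emph{local path} in the tree of that cluster. This path has at most $K$ edges, length less than $2^i$, and toll less than $2^t$.

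Let $\theta_i(v)$ be the lowest level of a hot node of scale $i$ containing $v$, or $\infty$ if there is none. Then $\theta_i(v)$ is nonincreasing in $i$, and it is zero exactly when $v\in T$. The \emph{$i$-cells} are the maximal cold nodes of scale $i$, together with the singletons of $T$. They partition $V$, and $\theta_i$ is constant on each of them.

For each $(i,t)$, compute a $\rho_{i,t}$-shortest-path forest rooted at $T$. Classify its vertices by their number of edges from the root modulo $K$, and mark a smallest class. Let $T_1$ consist of $T$ and all marked vertices, so that $|T_1|=O(L^2m/K)$.

Let $C$ be a cold $i$-cell on which $\theta_i=t<\infty$. Its parent is hot, so $\rho_{i,t}(r(C),T)<2$. The \emph{exit path} of $C$ follows the forest for $(i,t)$ from $r(C)$ until it first meets $T_1$. It has at most $K$ edges. For $v\in C$, the \emph{portal} $\pi_i(v)$ is the end of this exit path. The \emph{projection} of $v$ is the local path from $v$ to $r(C)$, followed by the exit path. For $v\in T$, put $\pi_i(v)=v$ with the trivial projection. Whenever $\theta_i(v)<\infty$,
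\begin{equation}\label{eq:projection}
\text{the projection of $v$ at scale $i$ has length at most $3\cdot2^i$ and toll at most $3\cdot2^{\theta_i(v)}$.}
\end{equation}

\paragraph*{Links.}
There are four kinds of links at scale $i$. All have length $7\cdot2^i$, and those without sponsors are omitted.
\begin{enumerate}
\item \emph{Tree links.} For each node $A$ of scale $i$ with a cold parent $A'$, take the local path of $A'$ from $r(A)$ to $r(A')$. Its sponsors are $S(A)$.
\item \emph{Exit links.} For each cold $i$-cell $C$ with $\theta_i<\infty$, take its exit path. Its sponsors are $S(C)$.
\item \emph{Projected links.} An \emph{$i$-step} is a tree link of scale $i-1$, or an edge $e$ with $i_e=i$, regarded as its own sponsor. For each $i$-step whose ends $v,w$ lie in different $i$-cells, extend its walk by the projections of $v$ and $w$. This joins $\pi_i(v)$ to $\pi_i(w)$. The sponsors are those of the step.
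\item \emph{Transfer links.} For each cold $(i-1)$-cell $C$ with $\theta_{i-1}<\infty$, join $\pi_{i-1}(r(C))$ to $\pi_i(r(C))$ using the two projections of $r(C)$. Its sponsors are $S(C)$.
\end{enumerate}
The first two kinds are the access links. The set $\cA(x)$ consists of those whose node $A$ or cell $C$ contains $x$, so $|\cA(x)|=O(L^2)$. The last two kinds are the core links. Every edge sponsors $O(L^2)$ links, because its ends lie in $O(L^2)$ nodes. All walks have $O(K)$ edges, and the whole construction takes expected time $\Otilde(mK)$.

\begin{lemma}\label{lem:toll}
The links are well defined, and for some $\lambda=O(L^5)$ independent of the tolls,
\[
\EE\sum_e\beta_e\,\load(e)\le\lambda\sum_e\beta_eu_e.
\]
\end{lemma}

\begin{proof}
We check that the walk of a link of scale $i$ has length at most $7\cdot2^i$, and toll at most $7\cdot2^{t_e}$ for each sponsor $e$. For tree and exit links this follows from~\eqref{eq:sponsor}. For transfer links it follows from~\eqref{eq:sponsor}, \eqref{eq:projection} and $\theta_i\le\theta_{i-1}$.

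For a projected link, the ends $v,w$ of its step lie in one node of scale $i$ and level $t\le t_e$. This holds by definition if the step is an edge. If it is a tree link, it holds by~\eqref{eq:sponsor} and because $\cR_{i-1,t}$ refines $\cR_{i,t}$. That node is hot, since $v$ and $w$ lie in different $i$-cells. Hence $\theta_i(v),\theta_i(w)\le t$, both projections exist, and~\eqref{eq:projection} gives the bounds.

Consequently $\sum_e\beta_e\load(e)=\sum_au_a\beta(\gamma_a)\le O(L^2)\sum_eu_e2^{t_e}$. Now apply~\eqref{eq:stretch}.
\end{proof}

\subsection{Simulating paths}

Put $F=7(2J+3)$.

\begin{lemma}\label{lem:simulate}
Let $P$ be a path from $x$ to $y$ whose edges satisfy $i_e\le i$, and suppose $x,y$ lie in different $i$-cells. Then $\pi_i(x)$ and $\pi_i(y)$ exist. They are joined by a walk of core links, each with a sponsor on $P$, of total length at most $2F\big(2^i+\sum_{e\in P}2^{i_e}\big)$.
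\end{lemma}

\begin{proof}
We use induction on $i$. The case $i=0$ is vacuous, since every edge has $i_e\ge1$.

The path lies in one part of $\cR_{i,J}$. That part is hot, because it meets two $i$-cells, so $\pi_i$ is defined throughout it. An $i$-step $vw$ inside this part lets us pass from $\pi_i(v)$ to $\pi_i(w)$. Either $v$ and $w$ share a cell and the portals coincide, or the step has a projected link.

Suppose $P$ has $q$ edges with $i_e=i$. Each of them is an $i$-step. Removing them leaves $q+1$ subpaths, possibly trivial. For such a subpath $P'$, from $x'$ to $y'$, we pass from $\pi_i(x')$ to $\pi_i(y')$ as follows.

If $x'$ and $y'$ lie in the same $(i-1)$-cell, they are joined by at most $2J$ tree links of scale $i-1$. Each of these belongs to a node $A$ containing exactly one of $x',y'$, so $P'$ contains an edge of $S(A)$. We use these tree links as $i$-steps.

Otherwise $x'$ and $y'$ lie in distinct $(i-1)$-cells $C$ and $C'$. The induction hypothesis gives a walk from $\pi_{i-1}(x')$ to $\pi_{i-1}(y')$. To reach its start, use the at most $J$ tree links from $x'$ up to $r(C)$ as $i$-steps, and then take the transfer link of $C$. All of these have sponsors on $P'$, since $P'$ starts in each node involved and ends outside it. If $x'\in T$, no links are needed. The other end is treated symmetrically.

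Outside the recursive calls we used at most $(2J+3)(q+1)$ links of scale $i$. The total length is thus at most
\[
F2^i(q+1)+2F\Big((q+1)2^{i-1}+\sum_{e\in P:\,i_e<i}2^{i_e}\Big)=2F\Big(2^i+\sum_{e\in P}2^{i_e}\Big).\qedhere
\]
\end{proof}

Now let $P$ be any nontrivial path from $x$ to $y$, and let $i=\max_{e\in P}i_e$. If $x$ and $y$ share an $i$-cell, join them by tree links of scale $i$. Otherwise, go from $x$ to $\pi_i(x)$ and from $y$ to $\pi_i(y)$ by tree and exit links, and join the portals by Lemma~\ref{lem:simulate}. In both cases we use at most $2J+2$ access links. They belong to $\cA(x)\cup\cA(y)$, and have sponsors on $P$ for the same reason as in the lemma.

After removing cycles, we obtain property~(iii) with $X=\emptyset$ and
\[
\tilde\ell_e:=5F\cdot2^{i_e}.
\]
By~\eqref{eq:stretch}, $\EE\,\tilde\ell_e=O(L^4\ell_e)$ whatever the tolls are.

\subsection{Choosing the tolls}

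Call an edge \emph{overloaded} if $\load(e)>K^3\lambda u_e$. Define
\[
z_e:=\begin{cases}0&\text{if $e$ is overloaded,}\\ \load(e)/(K^3\lambda u_e)&\text{otherwise,}\end{cases}
\]
so that $z_e\in[0,1]$. Start with weights $y_e=1$, and perform $R=K^3\lceil\log(2m)\rceil$ rounds. In each round, run the construction with fresh randomness and the tolls
\[
\beta_e=\frac{m\max_{e'}u_{e'}}{u_e}\Big(\frac{y_e}{\|y\|_1}+\frac1m\Big),
\]
and then replace each $y_e$ by $(1+z_e)y_e$. Keep the links of one uniformly random round. The expected time is $\Otilde(mK^4)$.

Conditionally on the earlier rounds, Lemma~\ref{lem:toll} gives
\begin{equation}\label{eq:round}
\EE\sum_e\Big(\frac{y_e}{\|y\|_1}+\frac1m\Big)\frac{\load(e)}{u_e}\le2\lambda.
\end{equation}
The term $1/m$ shows that a round has at most $2m/K^3$ overloaded edges in expectation. The other term shows that $\EE\|y\|_1$ grows by a factor at most $1+2/K^3$ per round. Since $1+z\ge2^z$ on $[0,1]$, Jensen's inequality yields
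\[
\EE\sum_{\text{rounds}}z_e\le\log\big(m(1+2/K^3)^R\big)\le4R/K^3.
\]
Hence, in the round that we keep,
\begin{equation}\label{eq:load}
\EE\big[\load(e)\,\mathbf 1\{e\text{ is not overloaded}\}\big]\le4\lambda u_e.
\end{equation}

\paragraph*{Removing the overloads.}
Let $T^*$ consist of $T_1$ and the ends of all overloaded edges. Cut every exit path at its first vertex in $T^*$, and redefine the portals, projections and link walks accordingly. The nodes, cells and sponsors are left as they were. No load increases, and Lemma~\ref{lem:simulate} and property~(iii) hold with the same proofs. Exit paths now avoid the overloaded edges.

Next, discard every link whose walk still contains an overloaded edge, and let $X$ be the set of all sponsors of the discarded links. Overloaded edges now carry no load, so~\eqref{eq:load} gives~(ii). Property~(iii) holds for paths in $G\setminus X$, because no discarded link has a sponsor on such a path.

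It remains to bound $|X|$. An overloaded edge $g$ can occur in a walk in two ways. It may be the step of a projected link, whose only sponsor is then $g$. Or it may lie on a local path. In that case, by the definition of the links, the local path has an end $v$ such that every sponsor is incident to $v$ or to a cold node containing $v$.

The vertex $v$ belongs to one of the $O(L^2)$ small clusters containing $g$, so there are $O(L^2K)$ choices for it. It has degree at most $K$, and it lies in $O(L^2)$ cold nodes, each incident to at most $K$ edges. Thus $g$ contributes $O(L^4K^2)$ edges to $X$. Since there are at most $2m/K^3$ overloaded edges in expectation,
\[
\EE\big(|X|+|T^*|\big)=O(L^4m/K).
\]
Repeat the entire procedure until $|X|+|T^*|$ is at most twice this bound. This at most doubles the other expectations, and completes the proof of Proposition~\ref{prop:links}.\qed

\section{Maintaining $W_2$ in $n^{\delta}$ time per update}\label{sec:alg}

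\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require An instance $(G,b)$ of size at most $m$, an integer $K$, and then updates of total weight at most $k:=\lceil m/K\rceil$
\Ensure A number $c_0$ and a dynamic instance $(H,b')$
\State Find a cheapest integral flow $f_0$ of congestion at most $1$ with $\|b-\partial f_0\|_1\le2k$, and let $c_0$ be its cost. If there is none, halt.\label{line:partial}
\State Apply Proposition~\ref{prop:links} to $G$, with fresh randomness.\label{line:links}
\State Maintain $b'=b-\partial f_0$, resetting $f_0$ to zero on deleted edges.
\State Call a link \emph{dead} once an edge of its walk has been deleted. Call a current edge \emph{explicit} if it was inserted in this epoch, lies in $X$, or sponsors a dead link.
\State For each vertex $x$, maintain $\omega(x)$: the initial value of $|b'(x)|$, plus all absolute changes to $b'(x)$, plus the capacities of all edges at $x$ that have ever been explicit.
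\State Maintain $H$ as the union of the following, with all capacities doubled:
\Statex \quad (a) the explicit edges;
\Statex \quad (b) the network $C^*$ of Lemma~\ref{lem:stars}, where $C$ consists of the live core links;
\Statex \quad (c) each live access link $a$, with capacity $\min\big(u_a,\sum_{x:\,a\in\cA(x)}\omega(x)\big)$.
\State Halt if the updates to $(H,b')$ would exceed total weight $L^{c}k$, where $c$ is a large absolute constant.\label{line:halt}
\end{algorithmic}
\caption{One epoch of one stage.}
\label{alg:stage}
\end{algorithm}

The data structure is a chain of \emph{stages}, each running Algorithm~\ref{alg:stage} on the output of the previous one. Loops and edges of capacity zero are omitted from $H$. An increase in the capacity of an access link is implemented by inserting a parallel edge.

When an update would take the weight of an epoch above $k$, the stage applies that update and begins a new epoch. All later stages are then initialized afresh. If a stage halts, the later stages are suspended and the chain reports $\infty$ until that epoch ends.

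\begin{theorem}\label{thm:flow}
Let $(G,b)$ start empty and undergo a sequence of updates fixed in advance. Suppose its size is always at most $N\ge4$, and its lengths, capacities and absolute demands are at most $U$. Let $\Lambda=\log(NU)$, and let $1\le h\le\log N$ be an integer. One can maintain a number $Z$ in expected amortized time $N^{5/h+o(1)}\Lambda^{O(h)}$ per unit of update weight, with the following guarantee for some $\Gamma=\Lambda^{O(h)}$. At each moment when $\OPT_1(G,b)<\infty$, with probability at least $1-N^{-11}$,
\[
\OPT_\Gamma(G,b)\le Z\le\Gamma\cdot\OPT_1(G,b).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Fix $p\ge1$, let $n\ge4$, and let $1\le h\le\log n$ be an integer. Problem~\ref{prob:main} can be solved against an oblivious adversary with factor $\Lambda^{O(h)}$, each answer being correct with probability at least $1-n^{-10}$, in both of the following settings.
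\begin{enumerate}
\item[(a)] The points lie in $\{1,\dots,\Delta\}^d$ with the Euclidean metric, and $\Lambda=\log(nd\Delta)$. The expected amortized update time is $(n^{5/h+o(1)}+d)\Lambda^{O(h)}$.
\item[(b)] The points lie in a known $M$-point metric space with nonzero distances in $[1,\Delta]$, and $\Lambda=\log(nM\Delta)$. After polynomial-time preprocessing of the space, the expected amortized update time is $n^{5/h+o(1)}\Lambda^{O(h)}$.
\end{enumerate}
\end{theorem}

Both theorems follow from the analysis of a single epoch.

\begin{lemma}\label{lem:stage}
There is $\alpha=L^{O(1)}$ such that the following hold for Algorithm~\ref{alg:stage} on any input and updates fixed in advance.
\begin{enumerate}
\item[(i)] Initialization takes expected time $\Otilde(m^{1+o(1)}K^4)$. The size of $(H,b')$ never exceeds $\alpha k$. Updates of total weight $w$ take expected time at most $\alpha w$, and cause updates to $(H,b')$ of expected total weight at most $\alpha w$.
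\item[(ii)] Fix $\kappa\ge1$ and a moment when $\OPT_1(G,b)<\infty$. With probability at least $1-1/(10L)$, the stage has not halted and
\[
c_0+\OPT_1(H,b')\le\alpha\,\OPT_1(G,b),\qquad
\OPT_{\alpha\kappa}(G,b)\le c_0+\OPT_\kappa(H,b').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Size and time.} Line~\ref{line:partial} is one application of Fact~\ref{fact:mcf}, with a dummy source and a dummy sink absorbing the unrouted demand at no cost. Initially there are $\Otilde(k)$ explicit edges and at most $2k$ nonzero entries of $b'$. So $\omega$ has support $\Otilde(k)$, and only $\Otilde(k)$ access links appear in $H$. The network $C^*$ has $\Otilde(|T^*|)=\Otilde(k)$ edges. Line~\ref{line:halt} keeps the size at $\Otilde(k)$ afterwards.

Increasing $\omega(x)$ by $w$ inserts access links of total capacity $\Otilde(w)$. Hence an insertion or demand change of weight $w$ causes updates of weight $\Otilde(w)$.

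Now consider deleting an edge $e$, and put $\load(e)=0$ if it was inserted in this epoch. The vector $b'$ changes by at most $2u_e$ in $\ell_1$. The links that die have total capacity at most $\load(e)$. The same bound holds for their sponsors, by the definition of the capacity of a link. Together with the amortized bound of Lemma~\ref{lem:stars}, the resulting updates have weight $\Otilde(u_e+\load(e))$. In expectation this is $\Otilde(u_e)$.

We store with each edge the links whose walks contain it. All capacities are at least one, so the time obeys the same bounds. This proves~(i). By Markov's inequality, line~\ref{line:halt} halts the stage with probability at most $1/(40L)$. Lemma~\ref{lem:stars} also fails with probability at most $1/(40L)$. We bound two further failure events by the same amount.

\emph{Upper bound.} Let $f$ be an integral optimal flow for $\OPT_1(G,b)$ at the fixed moment. Restrict it to the edges that were present at the start of the epoch. Its net outflows then differ from the initial demand by at most $2k$ in $\ell_1$. So $f_0$ exists, and $c_0\le\OPT_1(G,b)$.

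The flow $g=f-f_0$ routes $b'$ in the current network, with congestion at most $2$ and cost at most $2\,\OPT_1(G,b)$. It does not depend on the randomness of line~\ref{line:links}. Decompose $g$ into simple paths, discarding cycles, and split these paths at their explicit edges. Each remaining segment is a path of the initial network that avoids $X$. Replace it by the path of links from Proposition~\ref{prop:links}(iii).

Every link used has a current sponsor that is not explicit, so it is alive. The total flow on a link $a$ is at most $\sum_{e\in S_a}|g_e|\le2u_a$. Moreover, the segments with an end at $x$ carry total flow at most $2\omega(x)$. So an access link $a$ also carries at most $2\sum_{x:\,a\in\cA(x)}\omega(x)$.

Applying Lemma~\ref{lem:stars}(a) to the flow on the core links gives a flow in $H$ that routes $b'$ with congestion at most $1$. Its cost is $\Otilde(1)\sum_e(\ell_e+\tilde\ell_e)|g_e|$, where $\tilde\ell_e=0$ on inserted edges. The expectation of this expression is $\Otilde(\OPT_1(G,b))$. For $\alpha$ large enough, Markov's inequality gives the first inequality of~(ii), except with probability $1/(40L)$.

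\emph{Lower bound.} Take any flow in $H$ that routes $b'$ with congestion at most $\kappa$ and cost $c_1$. Apply Lemma~\ref{lem:stars}(b), replace each link by its walk, and add $f_0$. Live links use only current edges. We obtain a flow $f'$ in $G$ with $\partial f'=b$, cost at most $c_0+c_1$, and
\[
|f'_e|\le\kappa Y_e,\qquad\text{where } Y_e:=\Otilde(1)\big(u_e+\load(e)\big).
\]
The variables $Y_e$ do not depend on the chosen flow, and $\EE Y_e=\Otilde(u_e)$. Some of them may nevertheless be very large, so we argue by duality.

Since $\OPT_{\alpha\kappa}(G,b)$ is finite, linear programming duality gives multipliers $\zeta_e\ge0$, depending only on $(G,b)$ and $\alpha\kappa$, such that every flow $f'$ routing $b$ satisfies
\[
\OPT_{\alpha\kappa}(G,b)\le\sum_e\ell_e|f'_e|+\sum_e\zeta_e\big(|f'_e|-\alpha\kappa u_e\big).
\]
For $\alpha$ large enough, Markov's inequality gives $\sum_e\zeta_eY_e\le\alpha\sum_e\zeta_eu_e$, except with probability $1/(40L)$. On this event the last sum is nonpositive, so $\OPT_{\alpha\kappa}(G,b)\le c_0+c_1$.
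\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

By the choice of $J$ and the construction in Appendix~\ref{app:stars}, one stage multiplies the largest number in an instance by at most $(NL)^{O(1)}$. A sufficiently large $L=\Theta(\Lambda^2)$ therefore serves for $h$ stages. Put
\[
K=\lceil2\alpha N^{1/h}\rceil,\qquad m_0=N,\qquad m_{j+1}=\alpha\lceil m_j/K\rceil.
\]
Let $(G_0,b_0)=(G,b)$. As long as $m_j>K$, stage $j$ runs Algorithm~\ref{alg:stage} on $(G_j,b_j)$ with size bound $m_j$. It produces a number $c_0^{(j)}$ and the instance $(G_{j+1},b_{j+1})$. Since $m_{j+1}\le m_j/N^{1/h}$, we reach $m_q\le K$ for some $q\le h$. After each original update we solve this last instance from scratch and output
\[
Z=\sum_{j<q}c_0^{(j)}+\OPT_1(G_q,b_q).
\]

\paragraph*{Approximation guarantee.}
No stage receives information from later stages. Conditionally on the randomness of the earlier stages, the inputs and the epoch boundaries of stage $j$ are therefore fixed. Apply Lemma~\ref{lem:stage}(ii) successively for $j=0,\dots,q-1$, with $\kappa=\alpha^{q-j-1}$. The first inequality at each stage ensures that the next instance is feasible. With probability at least $9/10$ all the inequalities hold, and together they give
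\[
\OPT_{\alpha^q}(G,b)\le Z\le\alpha^q\,\OPT_1(G,b).
\]
Set $\Gamma=\alpha^h$, and report the median of $O(\log N)$ independent copies.

\paragraph*{Runtime guarantee.}
Original updates of total weight $w$ produce updates of expected weight at most $\alpha^jw$ at stage $j$. Beginning a new epoch at stage $j$, including the initialization of all later stages, takes expected time $\Otilde(m_j^{1+o(1)}K^4)$. We charge this to the update weight, greater than $m_j/K$, that ended the previous epoch. The charge is $\Otilde(K^5N^{o(1)})$ per unit. Solving the last instance costs no more than this per original update. Summing over the stages and the copies gives $N^{5/h+o(1)}\Lambda^{O(h)}w$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

In setting~(a), first apply a random linear map to $\RR^{O(\log n)}$, chosen once. At any fixed moment, with probability at least $1-n^{-11}$, it multiplies every distance between current points by a factor in $[1,2]$~\cite{JL}. This costs $O(d\log n)$ time per update and a factor $2$ in accuracy.

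In both settings, Section~\ref{sec:transport} now provides a cover with $s,\tau=\Lambda^{O(1)}$. The resulting network has size at most $N=\Theta(n\tau)$, and $\log U=O(\Lambda)$ because $p$ is fixed. Each point update has weight at most $\tau+1$. Maintain $Z$ by Theorem~\ref{thm:flow} and report
\[
\hat W=2p(\Gamma\tau+1)\,(Z/|\mu|)^{1/p}.
\]
Lemma~\ref{lem:transport} gives
\[
W_p\le\hat W\le2p(\Gamma\tau+1)(4\Gamma)^{1/p}s\,W_p=\Lambda^{O(h)}W_p.
\]
Theorem~\ref{thm:informal} is the case $h=\lceil6/\delta\rceil$.\qed

\section{Conclusion}

A single update can force almost all of an optimal quadratic matching to change. We have shown that its cost can nevertheless be tracked within a polylogarithmic factor, in time $n^\delta$ beyond reading the update.

The main open question is whether a constant factor is possible at that speed. Theorem~\ref{thm:lower} excludes only factors below $\sqrt3$, and says nothing about the plane. We also do not know how to handle an adaptive adversary, or points of arbitrary mass: our running time grows with the number of units of mass inserted or deleted.

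\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:stars}}\label{app:stars}

We use two results of Saranurak and Wang~\cite{SW} on unweighted multigraphs with $m$ edges.
\begin{itemize}
\item \emph{Decomposition.} For some $\phi=L^{-O(1)}$, one can partition the vertices in time $\Otilde(m)$ so that at most half of the edges join different parts, and each part induces a graph of conductance at least $\phi$. The algorithm is randomized, and we run it with failure probability $2^{-3L}$.
\item \emph{Pruning.} Suppose a graph of conductance at least $\phi$ undergoes $j\le\phi m/10$ deletions. In total time $O(j\phi^{-2}\log m)$ one can maintain a growing set of pruned vertices, of volume $O(j/\phi)$, whose complement induces a graph of conductance at least $\phi/6$.
\end{itemize}
If a decomposition fails and a stated time or size bound would be exceeded, we stop maintaining $C^*$.

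Split the edges of $C$ into $O(L^2)$ groups, each with lengths in some $[\ell,2\ell)$ and capacities in some $[u,2u)$. Decompose each group, and repeat on the edges between parts. This divides the edges into expanders, with each vertex in $\Otilde(1)$ of them.

Replace each expander by a star with a new center. Write $\deg(v)$ for the current degree of $v$ in the unpruned part of the expander. The star edge at $v$ has capacity $2u\deg(v)$ and length $L^{c'}\ell$, for a large absolute constant $c'$.

Run the pruning algorithm as edges are deleted. When a vertex is pruned, remove its star edge and insert its surviving edges of that expander into $C^*$ unchanged. If the number of deletions exceeds the pruning limit, prune the whole expander. Replace a star edge only when $\deg(v)$ has halved since its capacity was set. Its capacity thus stays between $2u\deg(v)$ and $4u\deg(v)$. Altogether, $j$ deletions from an expander cause updates of weight $O(uj/\phi)$, which gives the stated bounds.

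For~(a), replace the flow on the unpruned edges of each expander by the star flow with the same net outflows.

For~(b), the flow on a star defines a demand $g_0$ of sum zero with $|g_0(v)|\le4\kappa u\deg(v)$. Let $g_j$ be the result of applying $j$ steps of the lazy random walk on the unpruned expander to $g_0$. Sending
\[
\frac12\Big(\frac{g_j(v)}{\deg(v)}-\frac{g_j(w)}{\deg(w)}\Big)
\]
along each edge $vw$ routes $g_j-g_{j+1}$. Both $\|g_j/\deg\|_\infty$ and $\|g_j\|_1$ are nonincreasing, and by Cheeger's inequality they halve every $O(\phi^{-2}L)$ steps. The sum of these flows over all $j\ge0$ therefore routes $g_0$ with congestion $\Otilde(\kappa)$ and cost $O(\phi^{-2}L\ell\|g_0\|_1)$. For large $c'$, this is at most the cost of the star flow.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The conjecture has the following consequence~\cite{HKNS}. Given a Boolean $N\times N$ matrix $M$, and then $N$ pairs $(u,v)$ of Boolean vectors one at a time, no algorithm with error probability $1/3$ can output each Boolean product $u^\top Mv$ before the next pair arrives in total time $O(N^{3-\varepsilon})$.

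Let $N=r^2$ and split the matrix into $r^2$ blocks of size $r\times r$. We use one instance of Problem~\ref{prob:main} for each block, which we again call $M$. For $i,j\in\{1,\dots,r\}$, consider the following segments.
\begin{itemize}
\item Row $i$ is $[0,2r]\times\{2i\}\times\{0\}$, together with a stub $\{2j\}\times\{2i\}\times[0,2]$ for each $j$ with $M_{ij}=1$.
\item Column $j$ is $\{2j\}\times[0,2r]\times\{3\}$.
\item The source is $\{-2\}\times[0,2r]\times\{0\}$, and the sink is $[0,2r]\times\{-2\}\times\{3\}$.
\end{itemize}
Let $q$ be a large constant. Place points of both $\mu$ and $\nu$ along all these segments, at spacing $1/(qr)$. Add one extra point of $\mu$ at an end of the source, and one extra point of $\nu$ at an end of the sink.

For a query $(u,v)$, bridge the gap of length $2$ from the source to each row with $u_i=1$, and from the sink to each column with $v_j=1$. The bridges consist of points of both multisets at spacing $1/q$, and are removed after the query. A query takes $O(r)$ updates. We can take $n=\Theta(r^3)$, and after scaling and translation all points lie in $\{1,\dots,n\}^3$.

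If $u^\top Mv=1$, shift the points along a route of length $O(r)$ from the extra point of $\mu$ to the extra point of $\nu$. The route crosses two bridges and one gap of length $1$. The total squared cost is $1+O(1/q)$.

Suppose instead that $u^\top Mv=0$. Every matching contains a chain of moves from one extra point to the other. Regard the source with its bridges and bridged rows as a single row, and likewise the sink as a single column. A move between distinct pieces costs at least $4$, unless it joins a row to a column at which that row has a stub. In that case it costs at least $1$. The source and the sink are not such a pair, so by parity a chain without a move of cost $4$ changes pieces at least three times. The total squared cost is thus at least $3$.

For large $q$, a factor $D<\sqrt3$ distinguishes the two cases. We run $O(\log N)$ independent copies and take medians. Including initialization, there are $r^2\cdot O(r^3+Nr)=O(r^5)$ updates per copy. With update time $O(n^{1/3-\varepsilon})$, the expected total time is
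\[
O(r^{6-3\varepsilon}\log N)=O(N^{3-3\varepsilon/2}\log N).
\]
Stopping at a constant multiple of this time contradicts the conjecture.\qed

\end{document}
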